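# Bootstrapping Kernel Regression with Sign-Changing Kernels: A Sharp Bound on the Resample Size for Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotlyarova, Schafgans and Zinde-Walsh (2011) justify bootstrap variances for kernel estimators that have no estimated denominator. We determine how far this extends to the untrimmed Nadaraya–Watson estimator when the kernel takes negative values, as higher order kernels do. For i.i.d. data under standard moment and continuity conditions, and kernels that satisfy a non-flatness condition, there is a critical ratio $\lambda_K$ that depends on the kernel alone. With resamples of size about $\lambda N$, the exact bootstrap variance is consistent for the asymptotic variance if $\lambda>\lambda_K$. If $\lambda<\lambda_K$ it diverges at least exponentially in $Nh^k$, and we identify the exponent. A higher order kernel whose support fills a centred cube or ball has $1.68<\lambda_K<\infty$, so the ordinary bootstrap variance fails and larger resamples repair it. Gaussian-based higher order kernels have $\lambda_K=\infty$. We also find how fast the number of Monte Carlo replications may grow. Under further conditions, the divergence passes to the indirect average derivative estimator with a fixed weight function.

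***Keywords:*** Kernel regression, higher order kernel, bootstrap variance, resample size, random denominator.

JEL Classification: C14, C15.

## 1. Introduction

Kernel estimates of conditional means, and of averages built from them, are commonly reported with bootstrap standard errors. The bootstrap variance can also be an input to the estimator itself. Kotlyarova, Schafgans and Zinde-Walsh (KSZW, 2011; see also KSZW, 2016) guard against uncertain smoothness by combining estimators based on several bandwidths and on kernels of different orders. Their weights minimize an estimated mean squared error, for which the bootstrap can supply the covariances.

KSZW, 2011 show that the bootstrap variance is consistent for local estimators. For average estimators they show that it triples the bandwidth dependent term, as Cattaneo, Crump and Jansson (2014) find for the density weighted average derivative. The derivations have two restrictions. They leave out estimators with an estimated density in the denominator, which include the conditional mean. They also concern exact bootstrap moments, on the grounds that simulation error can be handled through the number of replications.

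A consistent bootstrap distribution need not have a consistent variance. Ghosh, Parr, Singh and Babu (1984) give a counterexample, Shao (1992) proposes truncation as a remedy, and Hahn and Liao (2021) show that bootstrap standard errors can lead to conservative inference. Sufficient conditions for moment consistency of M-estimators are given by Kato (2011) and Cheng (2015). Cattaneo and Jansson (2022) examine the bootstrap for average density estimators, and Derumigny, Girard and Guyonvarch (2019) examine percentile intervals for ratios.

Härdle and Marron (1983) point out that kernel regression estimators may have no moments when the kernel takes negative values. This does not decide the behaviour of the bootstrap variance, which is a finite sum. That behaviour depends on how close to zero the finitely many resampled denominators come. To our knowledge no earlier result determines it.

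In this paper we give the boundary between consistency and divergence, for sign-changing kernels without flat pieces and estimators without data dependent trimming. The boundary is a critical ratio of resample size to sample size, and it does not depend on the distribution of the data. For higher order kernels that fill a centred cube or ball, the ordinary bootstrap is on the wrong side of it. Smaller resamples are the familiar cure for bootstrap failure (e.g., Shao, 1994), but here the resample has to be *larger* than the sample. When the exact bootstrap variance diverges, its Monte Carlo approximation is still consistent, provided that the number of replications does not grow too fast.

The mechanism is that of the random energy model of Derrida (1981). Exponentially small values among many random sums are studied for partition and subset sum problems by Karmarkar, Karp, Lueker and Odlyzko (1986) and Lueker (1998). Mertens (2000) links those problems to Derrida's model. We borrow this point of view, along with the standard second moment and fractional moment methods.

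Section 2 states the notation and assumptions. Section 3 gives the critical resample size, and Section 4 bounds it for particular kernels. Section 5 considers the number of replications and Section 6 an average estimator. Section 7 concludes.

## 2. Notation and Assumptions

The data $(y_i,x_i)$, $i=1,\dots,N$, are i.i.d., with $y_i\in R$ and $x_i\in R^k$. Denote by $f$ the density of $x_i$, and let $g(x)=E(y|x)$ and $\sigma^2(x)=var(y|x)$. For a point $x_0$, a kernel $K$ and a bandwidth $h$ put
$$u_i=(x_i-x_0)/h,\qquad Z_i=K(u_i),\qquad n=Nh^kf(x_0).$$

**Assumption 1.** *The functions $f$ and $E(y^4|x)$ are bounded. The functions $f$, $g$ and $\sigma^2$ are continuous at $x_0$, with $f(x_0)>0$ and $\sigma^2(x_0)>0$. As $N\to\infty$, $h\to0$ and $n\to\infty$.*

Write $|A|$ for the Lebesgue measure of a set $A$. Let $S=\{u:K(u)\ne0\}$ and $S_-=\{u:K(u)<0\}$.

**Assumption 2.**

*(a) $K$ is bounded and integrable, $\int K=1$, and $|S_-|>0$.*

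*(b) $|\{u\in S:K(u)\in A\}|=0$ for every Borel null set $A\subset R$.*

*(c) If $|S|<\infty$, there are $C$ and $\zeta\in(0,1]$ such that $|\{u\in S:|K(u)-t|\le\eta\}|\le C\eta^\zeta$ for all $t$ and all $\eta>0$.*

Parts (b) and (c) exclude flat pieces. They hold if $K$ is a polynomial times a Gaussian density. They also hold if $S$ is bounded and splits into finitely many sets on each of which $K$ is a non-constant polynomial. In both cases the gradient vanishes only on a null subset of $S$, which gives (b). A polynomial of degree $d$ has a constant non-zero $d$-th derivative in some direction, which gives (c) with $\zeta=1/d$.

For a vector $w$ of non-negative integer weights define
$$D(w)=\sum_iw_iZ_i,\qquad \hat g(w)=\frac{\sum_iw_iZ_iy_i}{D(w)}.$$
Any ratio with a zero denominator is set to zero. Unit weights give the Nadaraya–Watson estimator $\hat g$, whose asymptotic variance is $\Sigma/n$ with $\Sigma=\sigma^2(x_0)\int K^2$.

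A resample consists of $m$ draws with replacement, and $W_i$ counts the draws of observation $i$. Throughout,
$$m/N\to\lambda\in(0,\infty).$$
The ordinary bootstrap has $\lambda=1$. As in KSZW, 2011, the subscript $N$ marks probabilities and moments under resampling. The exact bootstrap variance is
$$V_N=(m/N)\,var_N\,\hat g(W).$$
Replacing $var_N$ by the empirical variance over $B$ independent resamples gives $V_{N,B}$.

## 3. The Critical Resample Size

Let $\pi_j=e^{-\lambda}\lambda^j/j!$ and define, for $0<\beta\le1$,
$$\Lambda_\beta(t)=\ln\sum_{j\ge0}\pi_j^\beta e^{-tj},\qquad \Psi(\beta)=\inf_{\theta\ge0}\int_S\Lambda_\beta(\theta K(u))\,du.\tag{1}$$
Since $\Lambda_1(t)=\lambda(e^{-t}-1)$, the value $\Psi(1)$ is finite and negative. When $|S|=\infty$ we set $\Psi(\beta)=+\infty$ for $\beta<1$.

**Theorem 1.** *Under Assumptions 1 and 2 there is a $\lambda_K\in(0,\infty]$, depending only on $K$ and finite if and only if $|S|<\infty$, such that:*

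*(a) if $\lambda>\lambda_K$, then $\Psi(1/2)<0$ and $nV_N\to_p\Sigma$;*

*(b) if $\lambda<\lambda_K$, then $\Psi(1/2)>0$ and $n^{-1}\ln V_N\to_p2\Psi(1/2)$.*

**Proof.** See Appendix. ■

An informal count explains the value $\beta=1/2$. Take a class of $e^{sn}$ resamples, each of probability $p$, in which the positive and negative parts of the denominator roughly cancel. The smallest denominator in the class should be about $e^{-sn}$. That one resample then contributes about $pe^{2sn}$ to the variance, which is the square of the sum of $\sqrt p$ over the class. Thus the relevant quantity is a sum of square roots of probabilities. It can be exponentially large even though the class is exponentially unlikely.

## 4. Higher Order Kernels and Non-Convex Combinations

For $|S|<\infty$ the critical ratio can be bounded through one number,
$$\kappa=\min_{\theta\ge0}\frac1{|S|}\int_Se^{-\theta K(u)}du\in(0,1).$$

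**Theorem 2.** *Let $K$ satisfy Assumption 2 with $|S|<\infty$.*

*(a) The critical ratio satisfies*
$$4\kappa^2\le\lambda_K\le\frac{1+\kappa}{1-\kappa}\ln\frac2{1-\kappa}.$$

*(b) Suppose that $\int u_l^2K(u)du=0$ for every coordinate $l$, and that up to a null set $S$ is a cube $[-r,r]^k$ or a ball centred at the origin. Then $\kappa\ge e^{2/3}/3$, and hence $\lambda_K\ge4e^{4/3}/9>1.68$.*

*(c) The bound $\lambda_K\ge(|S_-|/|S|)\left(\int|K|\right)^2$ holds whenever its right side exceeds one.*

**Proof.** See Appendix. ■

Part (b) applies to the usual higher order polynomial kernels and their products, in every dimension. Gaussian-based higher order kernels have $|S|=\infty$, so no fixed $\lambda$ suffices for them. For the $k$-fold product of a sign-changing polynomial kernel on an interval, $|S_-|/|S|\to1/2$ as $k\to\infty$. By (c), $\lambda_K$ then grows at least exponentially with $k$.

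For the fourth order kernel $\frac{15}{32}(1-u^2)(3-7u^2)$ on $[-1,1]$, numerical integration gives $\kappa\approx0.675$. Part (a) then places $\lambda_K$ between 1.8 and 10.

Negative values alone do not cause failure. Let $K_0$ be the Epanechnikov kernel on $[-1,1]$, and consider the non-convex combination
$$K(u)=(1+a)K_0(u)-ac^{-1}K_0(u/c),\qquad a>0,\ c>1.$$
Here $K<0$ for $1<|u|<c$, so $\kappa>1-1/c$. Letting $a\to0$ and then $\theta\to\infty$ shows that $\kappa\to1-1/c$ as $a\to0$. For $c\ge2$, part (a) gives $\lambda_K>1$, however small the negative weight is. For $c=1.1$ and small $a$ we have $\kappa<0.1$, so $\lambda_K<1$ and the ordinary bootstrap variance is consistent.

## 5. Implementation: The Number of Replications

The resamples that cause divergence are rare, and a simulation may not reach them. For $b\ge0$ define
$$R(b)=\min_{1/2\le\beta\le1}\{2\Psi(\beta)+(2\beta-1)b\},\qquad b_K=-2\Psi(1)=2\lambda\max_{\theta\ge0}\int(1-e^{-\theta K}).$$

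**Theorem 3.** *Under Assumptions 1 and 2, let $B\to\infty$ with $n^{-1}\ln B\to b\in[0,\infty)$.*

*(a) If $R(b)<0$, then $nV_{N,B}\to_p\Sigma$. This is always the case when $b<b_K$.*

*(b) If $R(b)>0$, then $n^{-1}\ln V_{N,B}\to_pR(b)$.*

*(c) If $|S|=\infty$, or if $\lambda=1$ and $K$ is as in Theorem 2(b), then $R(b)$ has the sign of $b-b_K$.*

**Proof.** See Appendix. ■

Thus any $B\to\infty$ with $\ln B=o(Nh^k)$ is safe. In the cases of part (c), however, the simulated variance is consistent only while it remains a poor approximation to the exact one.

When $\lambda=1$ and $|S|<\infty$ we have $nb_K\approx2(1-\kappa)M$, where $M$ is the number of observations in the kernel window. For the fourth order kernel above, the threshold is therefore $\ln B\approx0.65M$ to first order. This suggests that the effect matters in practice mainly when windows hold few observations.

## 6. Average Estimators with a Denominator

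Averaging over the point of evaluation does not remove the divergence. Let $\omega$ be a fixed weight function and let $K'$ be the partial derivative of $K$ in its first argument. Define $\hat\delta(W)=\sum_jc_j(W)y_j$, where
$$c_j(W)=\frac{W_j\,\omega(x_j)}{mh}\cdot\frac{\sum_{i\ne j}W_iK'((x_i-x_j)/h)}{\sum_{i\ne j}W_iK((x_i-x_j)/h)}.\tag{2}$$
This is the resampled first component of the indirect average derivative estimator of Härdle and Stoker (1989), with a fixed weight in place of their data dependent trimming. Copies of observation $j$ are left out of the density estimate at $x_j$, as in KSZW, 2011.

**Theorem 4.** *Let $K$ be even and Lipschitz and satisfy Assumption 2, and let $f$ be bounded. Suppose that on some open ball $f$ is continuous and positive, $\omega\ne0$, and the law of $y$ given $x$ has no atoms. If $h\to0$, $Nh^k/\ln N\to\infty$ and $\lambda<\lambda_K$, then for some $c>0$*
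$$\Pr\left(var_N\,\hat\delta(W)\ge e^{cNh^k}\right)\to1.$$

**Proof.** See Appendix. ■

In this setting the exact bootstrap variance exceeds every power of $N$. Division by three, or by any other constant, cannot correct it.

## 7. Conclusions

Under Assumptions 1 and 2, the bootstrap variance result of KSZW, 2011 extends to the untrimmed conditional mean when the resample ratio is above $\lambda_K$, and it fails when the ratio is below $\lambda_K$. The standard higher order kernels have $\lambda_K>1$. Consistency can be obtained without trimming by limiting the number of replications or, when the support has finite measure, by enlarging the resample.

We have not treated the boundary cases $\lambda=\lambda_K$ and $R(b)=0$, or ratios $m/N$ that tend to zero or infinity. The negative results concern second moments and do not apply to percentile intervals.

## 8. Appendix

We write "w.h.p." for "with probability tending to one". The constants $C,c>0$ do not depend on $N$ and may change from line to line.

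### Preliminaries.

For bounded integrable $\varphi$, dominated convergence and Chebyshev's inequality give
$$n^{-1}\sum_i\varphi(u_i)\to_p\int\varphi.\tag{A.1}$$
When we condition below, we work on events of probability tending to one on which the finitely many relevant instances of (A.1) hold up to a deterministic $o(1)$.

Take $M=O(n)$ specified observations and a weight vector $w$ on them, with total $|w|\le m$. The probability that their resampling weights equal $w$ is
$$p(w)=\frac{m!}{(m-|w|)!\,N^{|w|}}\frac{(1-M/N)^{m-|w|}}{\prod_iw_i!}\le e^{o(n+|w|)}\prod_i\pi_{w_i}.\tag{A.2}$$
Since $n/N\to0$, the bound holds with equality when $|w|=O(n)$.

Call a bounded set $\Omega\subset S$ *regular* if the image under $K$ of Lebesgue measure on $\Omega$ has a bounded density. By Assumption 2(b), every bounded subset of $S$ has such an image density, possibly unbounded. Removing the points $u$ at which this density, evaluated at $K(u)$, is large makes the set regular, with an arbitrarily small loss of measure. Given that $u_i$ lies in a fixed subset of positive measure of a regular set, $Z_i$ has a density bounded uniformly in large $N$.

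We use two published inequalities for independent real random variables $\xi_i$.

**(I1)** (Rudelson and Vershynin, 2015, Theorem 1.2.) If each $\xi_i$ has a density bounded by $C$, then $\sum a_i\xi_i$ has a density bounded by $\sqrt2\,C(\sum a_i^2)^{-1/2}$.

**(I2)** (Kolmogorov–Rogozin inequality; Rogozin, 1961.) Let $Q(\xi,\tau)=\sup_t\Pr(t\le\xi\le t+\tau)$. Then $Q(\sum\xi_i,\tau)\le C\{\sum(1-Q(\xi_i,\tau))\}^{-1/2}$, with $C$ an absolute constant.

### Tilted weights.

Let $\beta\in[1/2,1]$ if $|S|<\infty$, and let $\beta=1$ otherwise. The integral in (1) is smooth and strictly convex in $\theta$. Its derivative at zero is negative because $\int K=1$, and it tends to infinity with $\theta$ because $|S_-|>0$. It therefore has a unique minimizer $\theta_\beta>0$.

Define probability laws on the non-negative integers by
$$\rho_u(j)=\pi_j^\beta\exp\{-j\theta_\beta K(u)-\Lambda_\beta(\theta_\beta K(u))\}.$$
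Their means $\mu(u)$ are bounded by some $\bar\mu$, and the first order condition is $\int_S\mu K=0$. With $H(\rho)=-\sum\rho(j)\ln\rho(j)$ and $KL(\rho)=\sum\rho(j)\ln(\rho(j)/\pi_j)\ge0$, put
$$s_\beta=\int_SH(\rho_u)du,\qquad J_\beta=\int_SKL(\rho_u)du.$$
If $|S|<\infty$, substitution of $\rho_u$ and the envelope theorem give
$$\Psi(\beta)=s_\beta-\beta(s_\beta+J_\beta),\qquad\Psi'(\beta)=-(s_\beta+J_\beta).\tag{A.3}$$
If $|S|=\infty$, the $\rho_u$ are Poisson laws with means bounded away from zero. In that case $s_1=\infty$ and $J_1=-\Psi(1)$.

### Existence of small denominators.

The first lemma uses no assumption on $y$.

**Lemma 1.** *Fix $\beta$ as above, $0<a<s_\beta$, $\varepsilon>0$, and a set $\Gamma\subset S$ of positive measure. For $c>0$ let $\mathcal G$ be the set of resamples $w$ such that $0<|D(w)|\le e^{-an}$ and at least $cn$ indices have both $u_i\in\Gamma$ and $w_i\ge1$. Then for some $c>0$, w.h.p.,*
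$$P_N(W\in\mathcal G)\ge e^{-n(J_\beta+a+\varepsilon)}.$$

**Proof.** We use the bulk of the observations to produce many distinct denominators. Two small groups then move these values close to zero, and a third supplies independent attempts to hit a very small interval around zero.

*Step 1: regions.* Choose $z>0$ such that $\{K\ge z\}$ and $\{K\le-z\}$ have positive measure. Put $c_1=\bar\mu(3\|K\|_\infty+1/(4\lambda))$ and fix an integer $j_0>2(c_1+4)/z$.

For a small $\alpha>0$, take disjoint bounded sets $C_+\subset\{K\ge z\}$, $C_-\subset\{K\le-z\}$ and $C_0\subset S$, each of measure $\alpha$. Since $H(\rho_u)$ is bounded, for small $\alpha$ there is a regular set $\Omega$, disjoint from these three, such that
$$\int_\Omega H(\rho_u)du>a,\qquad|\Omega\cap\Gamma|>0,\qquad\int_{C_\infty}|K|\le\frac\alpha{4\lambda}.$$
Here $C_\infty$ is the complement of $\Omega\cup C_+\cup C_-\cup C_0$ in $R^k$. From $\int_S\mu K=0$ we get $|\int_\Omega\mu K|\le c_1\alpha$.

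Partition $\Omega$, up to a null set, into finitely many cells $\Omega_l$ of positive measure, each inside $\Gamma$ or disjoint from it. On each cell replace $\rho_u$ by one finitely supported law $\rho_l$ with mean $\mu_l>0$. The mean, $H$ and $KL$ of $\rho_u$ are continuous functions of $K(u)$, and they are approximated by truncating $\rho_u$. So if $K$ varies little enough on each cell we can arrange that
$$\sum_l|\Omega_l|H(\rho_l)>a,\quad\sum_l|\Omega_l|KL(\rho_l)\le J_\beta+\alpha,\quad\Big|\sum_l|\Omega_l|\mu_lt_l\Big|\le(c_1+1)\alpha.\tag{A.4}$$
The last bound is required for all $t_l$ between the infimum and supremum of $K$ on $\Omega_l$.

Let $\mathcal F$ record the cell or region of every $u_i$, and the exact values of those $u_i$ that lie in $C_+\cup C_-\cup C_\infty$. Given $\mathcal F$, the remaining $u_i$ are independent.

*Step 2: candidate resamples.* A *candidate* assigns weights to the observations outside $C_\infty$ in three parts.

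(i) Let $M_l$ be the number of observations in $\Omega_l$. Fix integers $M_{lj}=M_l\rho_l(j)+O(1)$ that sum to $M_l$ and vanish off the support of $\rho_l$. Let $T$ be the set of weight vectors on the observations in $\Omega$ that give weight $j$ to exactly $M_{lj}$ observations in $\Omega_l$, for all $l$ and $j$. By Stirling's formula, (A.1) and (A.4),
$$\ln\#T=n\sum_l|\Omega_l|H(\rho_l)+o(n),\qquad|D(w)|\le(c_1+2)\alpha n\quad(w\in T).$$
The first part of a candidate is an element of $T$. It gives positive weight to at least $cn$ observations in $\Gamma$.

(ii) Let $\bar\ell=\lfloor\alpha n/2\rfloor$. The second part is an index $\ell\in\{0,\dots,\bar\ell\}$. It gives weight $j_0$ to the first $\ell$ observations in $C_+$ and the first $\bar\ell-\ell$ in $C_-$, and weight zero to the others in these sets. Its contribution $d_\ell$ to the denominator rises from at most $-j_0z\bar\ell$ to at least $j_0z\bar\ell$, in steps of at most $\Delta=2j_0\|K\|_\infty$.

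(iii) Let $\phi$ be the density of $K(U)$ for $U$ uniform on $C_0$. For large $N$, the density of $Z_i$ given $u_i\in C_0$ is at least $\phi/2$. The convolution of $\min(\phi,1)$ with itself is continuous and not identically zero, so it is bounded below on an interval. Further convolutions lengthen this interval without limit. Hence there are fixed $r$, $t_0$ and $c_0>0$ such that a sum of $r$ such $Z_i$ has density at least $c_0$ on $[t_0,t_0+\Delta]$.

Form as many disjoint blocks of $r$ observations in $C_0$ as possible. There are at least $(\bar\ell+1)/r$ of them. The third part of a candidate gives weight one to the members of one block and zero to the rest of $C_0$.

All candidates use the same multiset of weights, so they have the same resampling probability $p_*$. By (A.2) and (A.4),
$$p_*\,\#T\ge\exp\{-n(J_\beta+c_2\alpha)+o(n)\},\tag{A.5}$$
where $c_2=1+3\max_{j\le j_0}|\ln\pi_j|$ does not depend on $\alpha$.

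Given that a candidate occurs, the remaining draws are uniform over the observations in $C_\infty$. Their contribution $t$ to the denominator has an $\mathcal F$-measurable law $\nu$. This law is the same for all candidates, because their total weights agree. By (A.1), $\int|t|d\nu\le\alpha n/2$ for large $N$, and so $\nu(|t|\le\alpha n)\ge1/2$.

*Step 3: one family.* A *family* is an $\mathcal F$-measurable subset $T'\subset T$ with $\lceil ne^{an}\rceil$ members, any two of which differ in at least $\sqrt n$ coordinates. Fix a family and a number $t$ with $|t|\le\alpha n$, and put $\eta=e^{-an}$. Say that $(T',t)$ *succeeds* if some candidate with first part in $T'$ has a denominator contribution within $\eta$ of $-t$. We claim that, uniformly in $T'$ and $t$,
$$\Pr((T',t)\text{ fails}\mid\mathcal F)=O(n^{-1/4}).\tag{A.6}$$

Let $A$ be the union of the intervals of radius $\eta$ centred at $-t-D(w)$, $w\in T'$. The Cauchy–Schwarz inequality, applied to the sum of their indicators, gives
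$$\frac1{|A|}\le\frac{\#\{(w,w')\in T'\times T':|D(w)-D(w')|\le2\eta\}}{2\eta(\#T')^2}.$$
For $w\ne w'$, (I1) bounds the conditional density of $D(w)-D(w')$ by $Cn^{-1/4}$. Therefore
$$E(1/|A|\mid\mathcal F)\le1/(2n)+2Cn^{-1/4}.$$

The set $A$ lies within $(c_1+4)\alpha n$ of zero. By the choice of $j_0$, for large $N$ it is covered by the $\bar\ell+1$ intervals $d_\ell+[t_0,t_0+\Delta]$. Take the first $\ell$ whose interval meets $A$ in measure at least $|A|/(\bar\ell+1)$.

Given $\mathcal F$, the block sums are independent of each other and of $(A,\ell)$. Each of them, added to $d_\ell$, falls in $A$ with probability at least $c_0|A|/(\bar\ell+1)$, and any such hit is a success. The probability of no hit is at most $e^{-c_0|A|/r}\le r/(c_0|A|)$. Taking expectations proves (A.6).

*Step 4: many families.* Each member of $T$ differs in fewer than $\sqrt n$ coordinates from at most $e^{o(n)}$ others. By (A.4), $\#T$ exceeds $e^{an}$ by an exponential factor. We can therefore extract disjoint families greedily until half of $T$ is used. This yields at least $\#T/(2\lceil ne^{an}\rceil)$ families.

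Give the families equal weight, and give $t$ the law $\nu$ conditioned on $|t|\le\alpha n$. By (A.6), Fubini's theorem and Markov's inequality, w.h.p. the successful pairs have at least half of the mass. For a given $t$, different families supply different candidates.

By Assumption 2(b), almost surely no resample that includes an observation with $Z_i\ne0$ has denominator zero. Hence, w.h.p.,
$$P_N(W\in\mathcal G)\ge\frac{p_*\,\#T}{8\lceil ne^{an}\rceil}.$$
The lemma follows from (A.5) on taking $c_2\alpha<\varepsilon$. ■

**Lemma 2.** *For $\beta$, $a$ and $\varepsilon$ as in Lemma 1, w.h.p.,*
$$P_N(|\hat g(W)|\ge e^{an})\ge\tfrac12e^{-n(J_\beta+a+\varepsilon)}.$$

**Proof.** Take a bounded $\Gamma\subset\{K\ge z\}$ of positive measure. For conditionally independent copies $y,y'$ given $x$, and with $Q$ computed given $x$,
$$2\sigma^2(x)\le\tau^2+\{2(1-Q(y,\tau))\,E((y-y')^4|x)\}^{1/2}.$$
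So there are $\tau,c>0$ with $Q(y,\tau)\le1-c$ for all $x$ near $x_0$.

The set $\mathcal G$ depends only on the regressors. Given the regressors, (I2) at scale $z\tau$ shows that each $w\in\mathcal G$ has $|\sum w_iZ_iy_i|\le1$ with probability $O(n^{-1/2})$, uniformly in $w$. By Markov's inequality, w.h.p. such $w$ carry at most half of the resampling probability of $\mathcal G$. All other $w\in\mathcal G$ have $|\hat g(w)|\ge e^{an}$. ■

### Upper bound for the contribution of small denominators.

Let $\hat E$ and $\hat P$ refer either to the exact resampling law or to the empirical law of the $B$ resamples in Theorem 3. Put $R=2\Psi(1/2)$ in the exact case and $R=R(b)$ in the simulated case. Define
$$U_\delta=\hat E\left[(1+\hat g(W)^2)\,1\{D(W)\le\delta n\}\right].$$

**Lemma 3.** *Suppose that $R<\infty$. For every $\varepsilon>0$ there are $\delta\in(0,\lambda)$ and $c>0$ such that $U_\delta\le e^{n(R+\varepsilon)}+e^{-cn}$ w.h.p.*

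**Proof.** *Case I: $|S|<\infty$.* Take a regular $\Omega$ with $|S\setminus\Omega|$ small. Partition each of $\Omega$ and $S\setminus\Omega$, up to null sets, into finitely many cells of positive measure on which $K$ varies by at most $\delta$. Let $\mathcal F$ record which cell, if any, contains each $u_i$. Let $\underline Z_i$ be the infimum of $K$ on that cell.

Here $w$ ranges over weights on the observations with $u_i\in S$, and $\hat p(w)$ is the $\hat P$-probability of $w$. Given $\mathcal F$, $\hat p$ is independent of the $Z_i$.

W.h.p. all these observations have $|y_i|\le n$. Then $1+\hat g(w)^2\le C(n|w|/D(w))^2$ for $w\ne0$, so that
$$U_\delta\le\hat p(0)+C(U'+U'').$$
Both $U'$ and $U''$ are sums of $\hat p(w)(n|w|/D(w))^2$. The sum $U'$ runs over the $w$ that put some weight on $\Omega$ and satisfy $\sum w_i\underline Z_i\le\delta n$. The sum $U''$ runs over the non-zero $w$ that put no weight on $\Omega$. The conditional mean of $\hat p(0)$ is exponentially small by (A.2).

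For the terms of $U'$, the conditional density of $D(w)$ is uniformly bounded. Hence $E(|D(w)|^{-\gamma}|\mathcal F)\le C$ for fixed $\gamma\in(1/2,1)$. In the simulated case $\hat p(w)$ is either zero or at least $1/B$. Jensen's inequality then gives, for $\beta\in[1/2,1]$,
$$E(\hat p(w)^{\gamma/2}|\mathcal F)\le B^{\beta-\gamma/2}p(w)^\beta.$$
In the exact case this holds with $\beta=\gamma/2$ and without the factor involving $B$.

Now use subadditivity of $t\mapsto t^{\gamma/2}$ and (A.2), and bound the indicator of $\sum w_i\underline Z_i\le\delta n$ by $\exp\{\theta(\delta n-\sum w_i\underline Z_i)\}$. The sum over $w$ factorizes, and for $\theta\ge0$ we obtain
$$E(U'^{\gamma/2}|\mathcal F)\le B^{\beta-\gamma/2}\exp\Big\{\theta\delta n+o(n)+\sum_{u_i\in S}\Lambda_\beta(\theta\underline Z_i-\delta)\Big\}.$$
The shift by $\delta$ absorbs the factors $|w|^\gamma e^{o(|w|)}$.

By (A.1), the last sum is $n\{\int_S\Lambda_\beta(\theta K)+O(\delta)+o(1)\}$. In the simulated case take $\beta$ to be a minimizer in $R(b)$ and $\theta=\theta_\beta$. In the exact case take $\theta=\theta_{1/2}$. For $\gamma$ near one and $\delta$ small, Markov's inequality gives $U'\le e^{n(R+\varepsilon/2)}$ w.h.p.

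For the terms of $U''$, Assumption 2(c) gives $E(|D(w)|^{-\zeta/2}|\mathcal F)\le C$. Also $E(\hat p(w)^{\zeta/4}|\mathcal F)\le p(w)^{\zeta/4}$. Since all observations in $\Omega$ have weight zero,
$$E(U''^{\zeta/4}|\mathcal F)\le\exp\{-n\lambda\zeta|\Omega|/4+n|S\setminus\Omega|\,\Lambda_{\zeta/4}(-1)+o(n)\}.$$
This is exponentially small if $|S\setminus\Omega|$ was chosen small enough.

*Case II: $|S|=\infty$.* Only the simulated case arises, and $R=b+2\Psi(1)$. Take a regular $\Omega$ with $\lambda|\Omega|>b$ and partition it as before. Let $\mathcal F$ also record the $u_i$ outside $\Omega$, and put $\underline Z_i=Z_i$ for these. By a union bound, w.h.p. each of the $B$ resamples puts weight on $\Omega$.

The multinomial law satisfies
$$E_N\exp\Big(\sum_iW_it_i\Big)\le\exp\Big\{\frac mN\sum_i(e^{t_i}-1)\Big\}.\tag{A.7}$$
W.h.p. $\sum|Z_iy_i|\le n^2$. Then (A.7) with $t_i=|Z_iy_i|/n^2$ gives $P_N(\sum W_i|Z_iy_i|>n^4)=O(e^{-n^2})$. So w.h.p. all $B$ numerators are at most $n^4$ in absolute value.

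On these events $U_\delta\le U'=B^{-1}\sum(1+n^8/D(W)^2)$, where the sum is over the resamples that put weight on $\Omega$ and have $\sum W_i\underline Z_i\le\delta n$. Arguing as in Case I and using (A.7),
$$E(U'^{\gamma/2}|\mathcal F)\le Cn^4B^{1-\gamma/2}\exp\Big\{\theta_1\delta n+\frac mN\sum_i(e^{-\theta_1\underline Z_i}-1)\Big\}.$$
The expression in braces is $n\{\Psi(1)+O(\delta)+o(1)\}$. Take $\gamma$ near one and $\delta$ small. ■

### Proof of Theorems 1 and 3.

*Consistency and upper bounds.* Standard moment calculations under Assumption 1 give
$$\hat g\to_pg(x_0),\qquad n^{-1}\sum Z_i^2(y_i-\hat g)^2\to_p\Sigma,\qquad\sum Z_i^4(y_i-\hat g)^4=O_p(n).$$
Put
$$X=\sqrt{\lambda n}\,(\hat g(W)-\hat g),\qquad L=(\lambda n)^{-1/2}\sum_iW_iZ_i(y_i-\hat g).$$
W.h.p. $\sum Z_i>0$, and then $L$ is a sum of $m$ centred i.i.d. terms under resampling. Hence $E_NL=0$, $E_NL^2\to_p\Sigma$ and $E_NL^4=O_p(1)$. Also $E_N(D(W)/(\lambda n)-1)^2\to_p0$.

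Fix $\delta\in(0,\lambda)$ and let $\chi=1\{D(W)>\delta n\}$. Then $X\chi=L\cdot\chi\lambda n/D(W)$, where the second factor is bounded and tends to one in probability. The Cauchy–Schwarz inequality gives $E_N(X\chi-L)^2\to_p0$. Using Chebyshev's and Markov's inequalities in the simulated case, we get in both cases
$$\hat E(X\chi)\to_p0,\qquad\hat E(X^2\chi)\to_p\Sigma,\qquad\hat P(|\hat g(W)-\hat g|\le1)\to_p1.\tag{A.8}$$

Moreover $\hat E(X^2(1-\chi))\le2\lambda n(1+\hat g^2)U_\delta$. Let $V$ denote $V_N$ or $V_{N,B}$. Then $nV$ is $m/(\lambda N)$ times the $\hat P$-variance of $X$. By Lemma 3, $nV\to_p\Sigma$ if $R<0$. If $0<R<\infty$, the same lemma gives $n^{-1}\ln V\le R+\varepsilon$ w.h.p. for every $\varepsilon>0$.

*Lower bounds.* If the values of a random variable on two events differ by at least $d$, its variance is at least $d^2$ times the product of their probabilities. By (A.8), therefore, w.h.p.
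$$V\ge c\,e^{2an}\,\hat P(|\hat g(W)|\ge e^{an}).\tag{A.9}$$

In the exact case, Lemma 2 gives the lower exponent $a-J_\beta$ for every $a\in(0,s_\beta)$. If $|S|<\infty$, take $\beta=1/2$ and note that $s_{1/2}-J_{1/2}=2\Psi(1/2)$ by (A.3). If $|S|=\infty$, take $\beta=1$ and let $a\to\infty$.

In the simulated case, suppose in addition that $J_\beta+a+\varepsilon<b$. The expected number of replications in the event of Lemma 2 then tends to infinity, so w.h.p. its frequency is at least half its probability. Provided $b>J_\beta$, (A.9) gives the lower exponent
$$\min(s_\beta-J_\beta,\ b-2J_\beta).\tag{A.10}$$
If $|S|=\infty$, this equals $R(b)$.

If $|S|<\infty$, let $\beta$ be a minimizer in $R(b)$ and put $d=b-s_\beta-J_\beta$. By (A.3) the function being minimized has derivative $2d$ at $\beta$. So $d\le0$ unless $\beta=1/2$, and $d\ge0$ unless $\beta=1$. Again by (A.3),
$$s_\beta-J_\beta=R(b)-(2\beta-1)d,\qquad b-2J_\beta=R(b)+(2-2\beta)d.$$
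Thus (A.10) is at least $R(b)$. In both cases $R(b)>0$ implies the proviso $b>J_\beta$.

*The critical ratio.* If $|S|=\infty$, put $\lambda_K=\infty$. Otherwise let
$$F(z)=\sum_{j\ge0}z^j/\sqrt{j!},\qquad G(v)=\ln F(\sqrt v),$$
so that
$$\Lambda_{1/2}(t)=G(\lambda e^{-2t})-\lambda/2.\tag{A.11}$$

The ratio $zF(z)/F'(z)$ is the mean of the increasing sequence $\sqrt{j/(j+1)}$ under weights proportional to $z^j\sqrt{(j+1)/j!}$. These weights have monotone likelihood ratio in $z$, so the mean increases strictly from 0 to 1. Hence $G'(z^2)=F'(z)/(2zF(z))$ decreases strictly from $\infty$ to $1/2$. Since $G(0)=0$, so does $G(v)/v$.

It follows that
$$\frac{\Psi(1/2)}\lambda=\min_{\theta\ge0}\int_S\Big(\frac{G(\lambda e^{-2\theta K})}\lambda-\frac12\Big)du$$
is strictly decreasing in $\lambda$. It is at least $|S_-|G(\lambda)/\lambda-|S|/2$, which is positive for small $\lambda$. As $\lambda\to\infty$ it decreases to $-(1-\kappa)|S|/2<0$. So it changes sign at exactly one point $\lambda_K\in(0,\infty)$. This proves Theorem 1.

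*The critical number of replications.* Taking $\beta=1$ shows that $R(b)\le b-b_K$, with equality when $|S|=\infty$.

If $\lambda=1$, then $(j!)^{-\beta}\ge1/j!$ gives $\Lambda_\beta\ge\Lambda_1+1-\beta$. For $|S|<\infty$ it follows that $R(b)\ge\min(b,|S|)-b_K$. Under Theorem 2(b), proved next, $\kappa>1/2$ and so $b_K=2(1-\kappa)|S|<|S|$. This completes Theorem 3. ■

### Proof of Theorem 2.

(a) Since $F(z)\ge e^z$, (A.11) gives $\Psi(1/2)\ge|S|(\kappa\sqrt\lambda-\lambda/2)$. This is positive for $\lambda<4\kappa^2$.

For $0<\tau<1$, the Cauchy–Schwarz inequality gives $F(z)^2\le(1-\tau)^{-1}e^{z^2/\tau}$. Hence
$$2\Psi(1/2)/|S|\le\lambda(\kappa/\tau-1)-\ln(1-\tau).$$
The choice $\tau=(1+\kappa)/2$ gives the upper bound on $\lambda_K$.

(b) Write $\langle\cdot\rangle$ for the average over $S$. Let $q\ge0$ satisfy $\langle q\rangle=1$ and $\langle qK\rangle=0$. Jensen's inequality under the density $q$ gives
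$$\kappa=\min_\theta\langle e^{-\theta K}\rangle\ge\exp(-\langle q\ln q\rangle)\ge1/\langle q^2\rangle.\tag{A.12}$$

For a ball take $q$ proportional to $\|u\|^2$. Integration in polar coordinates shows that the middle expression equals $(1-t)e^t$ with $t=2/(k+2)$. This is decreasing in $t$, and $t\le2/3$, so it is at least $e^{2/3}/3$. For a cube take $q$ proportional to the square of the first coordinate, which reduces the calculation to $k=1$.

(c) Let $\tau=1/\int|K|<1$ and $\bar s=\langle\operatorname{sign}K\rangle$. Take $q=(1-\tau\operatorname{sign}K)/(1-\tau\bar s)$ in (A.12). Then
$$\langle q^2\rangle=\frac{1-2\tau\bar s+\tau^2}{(1-\tau\bar s)^2}\le\frac1{1-\tau^2},$$
where the inequality reduces to $\tau^2(\bar s-\tau)^2\ge0$. Thus $1-\kappa\le\tau^2$.

The function $G(v)-v/2$ is non-negative and increasing, and it is at least $1/2$ at $v=1$. For $\lambda\ge1$ the argument $\lambda e^{-2\theta K}$ is at least one on $S_-$. So (A.11) gives
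$$2\Psi(1/2)\ge|S_-|-\lambda(1-\kappa)|S|\ge|S_-|-\lambda\tau^2|S|,$$
and (c) follows. ■

### Proof of Theorem 4.

Shrink the ball to one, $O$, on which $f\ge f_0>0$. Since $\lambda<\lambda_K$, there are $\beta$ and $a$ with $J_\beta<a<s_\beta$: take $\beta=1/2$ if $|S|<\infty$ and $\beta=1$ otherwise. Put $\varepsilon=(a-J_\beta)/2$.

The derivative $K'$ vanishes almost everywhere off $S$. It cannot also vanish almost everywhere on $S$, because $K$ is Lipschitz, integrable and not zero. As $K'$ is odd, there is a bounded symmetric set $\Gamma\subset S$ of positive measure on which $|K'|$ is bounded away from zero.

Fix an index $j$ and condition on $x_j=x_0\in O$. The event $W_j=1$ has probability tending to $\lambda e^{-\lambda}$. Given this event, the other weights form a resample of size $m-1$ from the other $N-1$ observations. Apply Lemma 1 to them, with $n=(N-1)h^kf(x_0)$.

The set $\mathcal G$ depends on each $u_i$ only through the pair $\{u_i,-u_i\}$. Given these pairs the signs are independent. For $u_i\in\Gamma$ and large $N$, each sign has probability at least $1/3$. By (I2), each $w\in\mathcal G$ has $|\sum_{i\ne j}w_iK'(u_i)|\le1$ with conditional probability $O(n^{-1/2})$. As in Lemma 2, it follows from (2) that w.h.p.
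$$P_N\Big(|c_j(W)|\ge\frac{|\omega(x_0)|e^{an}}{mh}\Big)\ge c\,e^{-n(J_\beta+a+\varepsilon)}.$$
On the event $W_j=0$, whose probability tends to $e^{-\lambda}$, we have $c_j(W)=0$. Hence $var_N\,c_j(W)\ge\exp\{\varepsilon n-O(\ln N)\}$ w.h.p.

As a function of $y_j$, $var_N\,\hat\delta(W)$ is a non-negative quadratic with leading coefficient $var_N\,c_j(W)$. It is therefore at least $(y_j-\xi)^2\,var_N\,c_j(W)$, where $\xi$ depends only on the regressors and the other responses. The conditional law of $y_j$ has no atoms, so $|y_j-\xi|>1/N$ w.h.p.

Put $c=\varepsilon f_0/2$ and recall that $\ln N=o(Nh^k)$. Dominated convergence over $x_0$ gives, for each fixed $j$,
$$\Pr\left(x_j\in O,\ var_N\,\hat\delta(W)<e^{cNh^k}\right)\to0.$$
The probability that none of $x_1,\dots,x_r$ lies in $O$ tends to zero as $r\to\infty$. This proves the theorem. ■
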